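# Tangent Lines and the Unavoidable False Connections of Weighted Manifold Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted manifold clustering (WMC) writes each data sample as a sparse, approximately affine combination of the others. A manifold-preserving solution is easy to obtain by copying a single neighbor. We ask whether the regularization parameter $\lambda$ can be chosen so that the solution is manifold preserving and is more than a copy.

Consider weights proportional to distance, $d$-dimensional manifolds in general position in $\mathbb R^D$, $N$ samples per manifold, and affine penalty $\eta$. We show that a closed-form choice of $\lambda$ succeeds for all but an expected fraction $O\big((\eta^{-1}+N^{-1/(2d-1)})^D\big)$ of the samples. Under explicit conditions on a tangent line of one manifold that meets another, no choice of $\lambda$ does better. We prove this for the exact affine constraint when $2\le d<D\le 2d$, and for finite $\eta$ on hypersurfaces.

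Thus a fixed penalty can spoil a positive fraction of arbitrarily dense, well-separated data, and the exact constraint has a critical ambient dimension, $D=2d-1$. Exponential weights avoid both effects once $\eta$ exceeds a constant.

## 1 Introduction

The goal of manifold clustering is to partition data drawn from several low-dimensional manifolds according to the manifold of origin. For linear subspaces, a successful approach is *self-expression*: each sample is written as a sparse combination of the others, and the coefficients define a similarity graph [2]. There is an extensive theory of when this graph has no edges between different subspaces [3, 4].

For nonlinear manifolds, Elhamifar and Vidal [5] combined an affine constraint with a penalty on distant samples. Shinde, Ding, Robinson and Vidal [1] relaxed the constraint and studied the model

$$\min_c\ \sum_j w(\|x_j-y\|)\,|c_j|+\frac\lambda2\Big[\|y-Xc\|^2+\eta\,(1-\mathbf 1^Tc)^2\Big].\tag{WMC}$$

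Here $y$ is the sample to be represented, and the $x_j$ are the columns of $X$. They proposed a linear weight, $w(r)=r$ (L-WMC), and an exponential weight, $w(r)=e^{2r}/2$ (E-WMC), up to normalizations that can be absorbed into $\lambda$. They gave sufficient conditions for the solutions to be nonzero and *manifold preserving*, that is, supported on the manifold of $y$. They also asked for a closed-form $\lambda$ meeting those conditions.

That conclusion, however, can hold for a trivial reason. When $\lambda$ is barely large enough to give a nonzero solution, L-WMC selects the sample maximizing $|\langle x_j,y\rangle+\eta|/\|x_j-y\|$. For dense data this is a close neighbor of $y$. The solution is then manifold preserving, but the model has only performed a neighbor search. This suggests the following question.

**Question 1.** *Suppose the manifolds are well separated and densely sampled. Is there, for each sample, a value of $\lambda$ at which* (WMC) *is manifold preserving and combines at least two samples? If not, how many exceptions are there?*

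### 1.1 Contributions

The answer is governed by

$$\theta:=\eta^{-1}+N^{-1/(2d-1)}.$$

- *Upper bound:* For L-WMC and manifolds in general position, an explicit $\lambda$ fails with probability $O(\theta^D)$ (Theorem 1).
- *Lower bound:* Tangent lines that meet another manifold force a failure probability of order $\theta^D$, even if $\lambda$ is tuned for each sample using the true labels. Theorem 2 proves this in two regimes, and Corollary 1 gives the resulting thresholds in $D$ and $\eta$.
- *Choice of weights:* For E-WMC with $\eta$ above a constant, the same $\lambda$ fails with exponentially small probability (Theorem 3).

To our knowledge, these are the first sharp failure rates for (WMC) that take all values of $\lambda$ into account. Appendix B reviews the closest work.

### 1.2 Notations

We take $y\in\mathcal M_1$, and call a sample *own* if it lies on $\mathcal M_1$ and *foreign* otherwise. Put $r(x)=\|x-y\|$, $u_x=(x-y)/r(x)$ and $r_j=r(x_j)$. Let $T$ be the tangent space of $\mathcal M_1$ at $y$, and let $P$ and $Q$ be the orthogonal projections onto $T$ and $T^\perp$. The second fundamental form of $\mathcal M_1$ is $\mathrm{II}$.

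Constants $C$, and those implicit in $\lesssim$, $\gtrsim$ and $\asymp$, may depend on the manifolds, the densities and the number $K$ below. They do not depend on $N$, $\eta$ or $y$.

**Outline.** Section 2 states the results, Section 3 gives examples, and Section 4 discusses limitations. The proofs are in Appendix A.

## 2 Model and Theoretical Analysis

### 2.1 Definitions and assumptions

**Assumption 1.** *$\mathcal M_1,\dots,\mathcal M_L\subset\mathbb R^D$ are disjoint compact smooth manifolds without boundary, of dimension $d$ with $1\le d<D$. We draw $N$ independent samples from each, with densities bounded above and away from zero. The point $y$ is a further independent sample from the law $\mu$ on $\mathcal M_1$.*

Let $\delta>0$ be the least distance between two of the manifolds. The parameter $\eta\in[1,\infty]$ may depend on $N$, and $\eta=\infty$ stands for the constraint $\mathbf 1^Tc=1$.

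**Definition 1 (Resolvable sample).** *The sample $y$ is resolvable if, for some $\lambda>0$, some optimal solution of* (WMC) *is manifold preserving and has at least two nonzero entries.*

**Definition 2 (Nearest-neighbor rule).** *Fix $K\ge4$, and let $s$ be the distance from $y$ to the nearest sample. The rule sets*
$$\lambda=\frac Ks\Big(1+\frac{\|y\|^2}{\eta}\Big).\tag{2.1}$$
*It succeeds if every optimal solution is manifold preserving, has at least two nonzero entries, and satisfies $\|\sum_jc_j(x_j-y)\|<2s/K$.*

**Definition 3 (General position).** *The manifolds are in general position if the map $(z,p)\mapsto z+p$, from the tangent bundle of $\mathcal M_1$ to $\mathbb R^D$, is transversal to each $\mathcal M_l$ with $l\ge2$.*

By Sard's theorem, this holds after almost every translation of $\mathcal M_1$.

**Definition 4 (Crossing).** *A crossing consists of $y_0\in\mathcal M_1$, a unit tangent vector $u_0$ at $y_0$, and a point $x_0=y_0+tu_0\in\mathcal M_2$ with $t>0$, such that*

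1. *the line $y_0+\mathbb Ru_0$ meets $\mathcal M_1$ only at $y_0$, and $\mathrm{II}(u_0,u_0)\ne0$;*
2. *$T_{y_0}\mathcal M_1+T_{x_0}\mathcal M_2=\mathbb R^D$ and $u_0\notin T_{x_0}\mathcal M_2$.*

*Let $n_0$ be the unit vector along $-\mathrm{II}(u_0,u_0)$. The crossing is outward if $\langle y_0,n_0\rangle\langle y_0,u_0\rangle<0$.*

A crossing requires $D\le2d$. Section 3 gives examples for every $d<D\le2d$.

### 2.2 Linear weights: the failure rate

Our first result bounds the failure probability of the rule.

**Theorem 1.** *For L-WMC, the rule* (2.1) *fails with probability at most $C\theta^{d+1}$. If the manifolds are in general position, it fails with probability at most $C\theta^D$.*

The second shows that tuning $\lambda$ cannot improve the rate.

**Theorem 2.** *Consider L-WMC. There is a constant $\eta_0$ such that, for large $N$,*
$$\mathbb P(y\text{ is not resolvable})\ge\theta^D/C$$
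*in each of the following cases.*

*(a) There is a crossing, $d\ge2$ and $\eta=\infty$.*

*(b) There is an outward crossing, $D=d+1$ and $\eta_0\le\eta\le\infty$, with $\eta\le\sqrt N$ if $d=1$.*

**Remark 1.** The following informal picture explains the exponents. The dual solution is a pair $(a,g)$, with $a$ of order $s$, for which the region $\{x:r(x)<a+\langle g,x-y\rangle\}$ contains no sample. If $\|g\|<1$, this region is an ellipsoid with focus $y$ and eccentricity $\|g\|$.

1. ***Close neighbors.*** When $s$ is unusually small, the ellipsoid is long and thin. If its opening angle is $\varphi$, it has length $s/\varphi^2$, and $1-\|Pg\|\approx\varphi^2$. It first touches a second sample when $Ns^d\approx\varphi^{d+1}$.
2. ***Penalty.*** A finite $\eta$ gives $g$ a normal component of order $1/\eta$. This pushes the eccentricity above one when $\varphi\lesssim1/\eta$.
3. ***Curvature.*** The manifold bends out of the ellipsoid when $s/\varphi^2\gtrsim\varphi$, that is, when $\varphi\lesssim N^{-1/(2d-1)}$.

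So with probability about $\theta^{d+1}$, the ellipsoid opens into an unbounded cone of angle $\theta$. That cone meets another manifold with probability about $\theta^{D-d-1}$.

Now represent each sample by all the others.

**Corollary 1.** *For L-WMC in general position, if $N\theta^D\to0$, then the rule succeeds at every sample of $\mathcal M_1$ with probability tending to one. In either case of Theorem 2, if $N\theta^D\to\infty$, then some sample of $\mathcal M_1$ is not resolvable with probability tending to one.*

The first statement applies when $D\ge2d$ and $\eta\gg N^{1/D}$. For the exact constraint, the second applies when $D\le2d-2$. For curves in the plane with an outward crossing, the threshold is $\eta\asymp\sqrt N$.

### 2.3 Exponential weights: no polynomial failure rate

**Theorem 3.** *For E-WMC there is a constant $\eta_0$ such that, for all $\eta\ge\eta_0$, the rule* (2.1) *fails with probability at most $Ce^{-N/C}$.*

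General position is not needed here. The two weights have the same slope at zero, but the superlinear growth of the exponential cuts off the cone in Remark 1.

## 3 Examples

### 3.1 A segment and one distant point

The effect of the penalty can be computed exactly in a flat example, which lies outside Assumption 1. Take $N$ uniform samples on $[0,2]\times\{1\}$, and let $y=(1,1)$. Fix $\eta<\infty$, and put $\kappa=1/(1+\eta)$ and $q=\sqrt{1+\kappa^2}$. Add one foreign point $x_0=y+R(1,-\kappa)/q$. Then for L-WMC and *every* $R>0$,

$$\mathbb P(y\text{ is not resolvable})\longrightarrow1-1/q.$$

At $\eta=1$ the limit is about $10.6\%$.

To see this, apply the optimality conditions (A.1) to a manifold-preserving solution with at least two nonzero entries. Let $s_\pm$ be the distances from $y$ to its right and left neighbors. Since $a>0$, the constraints at these neighbors give $|g_1|<1$. The support therefore consists of exactly these two neighbors, and
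$$g_1=\frac{s_+-s_-}{s_++s_-},\qquad a=\frac{2s_+s_-}{s_++s_-}.$$
The second coordinate of (A.1) gives $g_2=b/\eta$, so $g_2=\kappa(a-g_1)$. The constraint at $x_0$ becomes $|qg_1+O(a)|\le1$.

Conversely, if this constraint holds, the two-neighbor solution is optimal for large $\lambda$. Finally, $a\to0$ in probability, and $g_1$ converges in law to the uniform distribution on $[-1,1]$.

### 3.2 Two spheres

Let $\mathcal M_1,\mathcal M_2\subset\mathbb R^{d+1}$ bound disjoint balls centered at $p$ and $-p$, and let $R$ be the radius of the first. Choose a tangent ray of $\mathcal M_1$ through $-p$. Then $y_0=p+Rn_0$ and $-p=y_0+tu_0$ for some $t>0$, so $2y_0=Rn_0-tu_0$. Hence the ray gives an outward crossing. For $d\ge2$ and $\eta\ge\eta_0$, the expected number of samples of $\mathcal M_1$ that are not resolvable is therefore of order
$$N\eta^{-(d+1)}+N^{(d-2)/(2d-1)}.$$

For $d+1<D\le2d$, keep $\mathcal M_1$ in a coordinate subspace. Let $\mathcal M_2$ be a small $d$-sphere through a point of a tangent ray, with a generic tangent space there. This gives a crossing, which survives the small translation needed for general position. With $\eta=\infty$, the expected number is of order $N^{1-D/(2d-1)}$.

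## 4 Discussion

For linear weights, a large distance between the manifolds does not suffice. It also matters whether the tangent lines of one manifold meet another. Exponential weights remove this dependence.

Our results concern supports, as does the guarantee in [1]. Under (2.1), comparison with the nearest-neighbor solution gives $\sum_jr_j|c_j|\lesssim s$. The false coefficients are thus small, and we do not claim that spectral clustering fails.

Theorem 2 also leaves some regimes untreated. *What is the exact rate for finite $\eta$ in codimension greater than one, and for $\eta=\infty$ when $D>2d$?*

## A Proofs

### A.1 Preliminaries

**Optimality conditions.** For $(a,g)\in\mathbb R\times\mathbb R^D$, put $f(x)=a+\langle g,x-y\rangle$ and $b=a-\langle g,y\rangle$. The dual of (WMC) is
$$\max\ \Phi(a,g):=a-\frac{\|g\|^2+b^2/\eta}{2\lambda}\quad\text{s.t.}\quad|f(x_j)|\le w(r_j)\ \text{ for all }j.$$
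It has a unique solution, also when $\eta=\infty$. Write $\sigma=\mathbf 1^Tc$. A vector $c$ is primal optimal if and only if this dual solution satisfies
$$g=\lambda(y-Xc),\qquad1-\sigma=\frac b{\lambda\eta},\qquad f(x_j)=\operatorname{sgn}(c_j)\,w(r_j)\ \text{ when }c_j\ne0.\tag{A.1}$$
Let $e=-\sum_jc_j(x_j-y)$. Substituting (A.1) into $e$ and into $\sum_jc_jf(x_j)$ gives
$$\lambda e=g-\frac b\eta\,y,\qquad a=\sum_jw(r_j)|c_j|+\frac{\|g\|^2+b^2/\eta}\lambda.\tag{A.2}$$

From now on, $x_1$ is the nearest own sample, $s=r_1$ and $u=(y-x_1)/s$. This $s$ agrees with Definition 2 when $s<\delta$, which holds on every event where we assert success.

For linear weights, call $j\ge2$ *active* if $c_j\ne0$, and put $t_j=|c_j|r_j$ and $v_j=\operatorname{sgn}(c_j)u_{x_j}$. If $c\ne0$, then
$$c_1su=e+\sum_{j\text{ active}}t_jv_j,\qquad\langle g,v_j\rangle=1-\operatorname{sgn}(c_j)\frac a{r_j},\qquad0<a\le s(1+\langle g,u\rangle).\tag{A.3}$$
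Since $a>0$, every sample $x$ in the problem satisfies $\langle g,u_x\rangle<1$.

**Volume estimates.** Near $y$, the manifold is a graph over $T$, with $\|Q(x-y)\|\lesssim r(x)^2$. Projecting onto $T$ gives two estimates, valid for $t$ below a constant.

- **(V1)** The points with $r(x)\le t$ that lie within distance $\ell$ of a given line through $y$ have mass $\lesssim t\ell^{d-1}$.
- **(V2)** There is a constant $C_0$ such that, for unit $v\in T$ and $t\le\omega\le1$, the set $\{t/4\le r(x)\le t,\ \|u_x-v\|\le C_0\omega\}$ has mass $\gtrsim t^d\omega^{d-1}$.

**The own problem.** By the *own problem* we mean (WMC) with the foreign samples deleted and with $\lambda$ given by (2.1). For its dual solution, define
$$V=\mu\{x:|f(x)|>w(r(x))\}.$$
Write $w_0=w(0)$. Both weights satisfy $w(r)\ge w_0+r$.

**Proposition 1.** *There are constants $\varphi_0,C_1>0$ with the following property. Let $1/\eta\le\varphi\le\varphi_0$. Put $\rho=\varphi$ for linear weights and $\rho=\varphi^2$ for exponential weights. If $s\le\rho\varphi^2$ and $V<\rho^d\varphi^{d-1}/C_1$, then the dual solution of the own problem satisfies*
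$$|a-w_0|\lesssim s,\qquad a\ge s/2,\qquad\|Qg\|\lesssim\varphi,\qquad\|g\|\le1+C\varphi^2.$$
*If also $|f(x)|<w(r(x))$ at every foreign sample, then the rule succeeds.*

*Proof.* We have $\lambda\asymp1/s$. The vector that selects $x_1$ with coefficient one has objective value at most $w_0+Cs$. Since $w_0(1-\sigma)\le\lambda(1-\sigma)^2/4+w_0^2/\lambda$, an optimal $c$ satisfies
$$\sum_jr_j|c_j|+\frac{\|g\|^2}{2\lambda}+\frac\lambda4(1-\sigma)^2\lesssim s.$$
Thus $\|e\|\lesssim s$, $\|g\|\lesssim1$ and $\sigma\ge1/2$.

The constraint at $x_1$ gives $a\le w_0+Cs$. The identity $\sigma a=\sum_jw(r_j)|c_j|+\langle g,e\rangle$ gives $a\ge w_0-Cs$. By (A.2), $a\ge\sigma s\ge s/2$.

Let $v\in T$ be a unit vector with $Pg=\|Pg\|v$. By (V2) and the bound on $V$, some $x\in\mathcal M_1$ with $\rho/4\le r(x)\le\rho$ and $\|u_x-v\|\le C_0\varphi$ has $f(x)\le w(r(x))$. For $r\le\rho$ we have $w(r)\le w_0+(1+C\varphi^2)r$, so $\langle g,u_x\rangle\le1+C\varphi^2$. On the other hand,
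$$\langle g,u_x\rangle\ge\|Pg\|(1-C\varphi^2)-C\varphi\|Qg\|\qquad\text{whenever }\|u_x-v\|\le C_0\varphi.\tag{A.4}$$
Hence $\|Pg\|\le1+C\xi$, where $\xi=\varphi^2+\varphi\|Qg\|$.

We next build a dual competitor with no normal component. Let $F(x)=a-w_0+\langle Pg,x-y\rangle$.

- At own samples with $r\ge\rho$, we have $|F|\le(1+C\xi)r$.
- At own samples with $r\le\rho$, we have $|F-(f-w_0)|\lesssim\|Qg\|r^2\le\xi r$. So $F\le(1+C\xi)r$. For linear weights, also $F\ge-(1+C\xi)r$. For exponential weights, $|F|\le C\rho<w_0$.

Therefore $f'=w_0+F/(1+C\xi)$ is dual feasible. Its parameters satisfy
$$|a-a'|\lesssim\xi s,\qquad\|g'\|^2\le\|g\|^2-\|Qg\|^2,\qquad|b'^2-b^2|\lesssim\xi+\|Qg\|.$$
The inequality $\Phi(a',g')\le\Phi(a,g)$ now yields
$$\|Qg\|^2\le2\lambda(a-a')+\frac{b'^2-b^2}\eta\lesssim\varphi^2+\varphi\|Qg\|.$$
So $\|Qg\|\lesssim\varphi$ and $\|g\|\le1+C\varphi^2$.

If the foreign constraints hold strictly, then $(a,g)$ also solves the full dual, and (A.1) makes every optimal $c$ manifold preserving. By (A.2),
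$$\|e\|\le\big(\|g\|+a\|y\|/\eta\big)\,s/K<2s/K\le s/2.$$
A vector with $\sigma\ge1/2$ and at most one nonzero entry would have $\|e\|\ge s/2$. ∎

The next bound is a standard form of the sampling lemma for random convex programs [11–13]. We include its short proof.

**Proposition 2.** *Fix $y$, $\lambda$ and one or two samples. Add $n$ independent samples from $\mu$, and define $V$ from the resulting dual solution. Then $\mathbb P(nV\ge t)\le2e^{-t/(2D+2)}$.*

*Proof.* Apply Carathéodory's theorem to the multipliers. It shows that any set $J$ of added samples has a subset $B$, with $|B|\le D+1$, such that all sets between $B$ and $J$ give the same dual solution.

Call $R\subset J$ *bad* if every element of $R$ violates the solution for $J\setminus R$. A nonempty bad set contains some $i\in B$, and $R\setminus\{i\}$ is then bad in $J\setminus\{i\}$. By induction, there are at most $(D+1)^k$ bad sets of size $k$.

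Taking $|J|=n+k$ and using exchangeability, we get
$$\mathbb EV^k\le(D+1)^k\Big/\binom{n+k}k\le\frac{(D+1)^kk!}{n^k}.$$
Thus $\mathbb Ee^{nV/(2D+2)}\le2$, and Markov's inequality finishes the proof. ∎

Since (2.1) depends on the nearest sample, we always apply Proposition 2 inside a union bound over that sample's index $i$. We fix $x_i$, use the value of $\lambda$ that it determines, and leave the other samples unconditioned.

Finally, define
$$s_*=(\theta^{d+1}/N)^{1/d}.$$
Because $1/N\le\theta^{2d-1}$, we have $s_*\le\theta^3$.

### A.2 Proof of Theorem 1

We may assume that $\theta$ is small. Condition on $y$ and work with the own problem. Let $M\ge1$ be the least power of two such that
$$s\le M^3s_*\qquad\text{and}\qquad NV<M/C_1,$$
and put $\varphi=M\theta$.

**Large $M$.** If $\varphi>\varphi_0$, then either $s>(\varphi_0/2\theta)^3s_*$, or $s$ is at most this value and $NV\gtrsim1/\theta$. The first event has probability at most $\exp(-\theta^{1-2d}/C)$. By Proposition 2, the second has probability at most $C\theta^{1-2d}e^{-1/(C\theta)}$. Both are $O(\theta^D)$.

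Suppose from now on that $\varphi\le\varphi_0$ and that the rule fails. Proposition 1 applies, since $s\le\varphi^3$ and $M/N\le\varphi^{2d-1}$. So some foreign sample $x$ has $|f(x)|\ge r(x)\ge\delta$. It follows that
$$\big|\|g\|-1\big|\lesssim\varphi^2,\qquad\min_\pm\|g\pm u_x\|\lesssim\varphi,\qquad\|Qu_x\|\lesssim\varphi.\tag{A.5}$$

**Failure forces $NV\gtrsim M$ when $M\ge2$.** By (A.4) and (A.5), $\langle g,u_z\rangle\ge1-C\varphi^2$ whenever $u_z$ is within $C_0\varphi$ of the direction of $Pg$. Since $a\ge s/2$, every such $z$ with $r(z)<s/(2C\varphi^2)$ violates its constraint. By (V2),
$$NV\gtrsim Ns^d\varphi^{-d-1}=(s/s_*)^dM^{-d-1}.$$
By the minimality of $M$, either $NV\ge M/(2C_1)$ or $s>(M/2)^3s_*$. In both cases $NV\gtrsim M$.

**Failure forces alignment.** Let $\mathcal V_y(\varphi)$ be a $C\varphi$-net of the directions $u_x$, for $x\in\bigcup_{l\ge2}\mathcal M_l$, that satisfy the last bound in (A.5). It does not depend on the samples. All directions in this step and the next are understood up to sign.

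By (A.5), $g$ is within $C\varphi$ of some $v\in\mathcal V_y(\varphi)$. Put
$$\omega=\max\Big\{\varphi,\ \max_{j\text{ active}}\sqrt{s/r_j}\Big\}.$$
By (A.2), (A.3) and (A.5), the vectors $e/\|e\|$ and $v_j$ all lie within $C\omega$ of $g$. The vector $c_1su$ is a positive combination of them, so $u$ is within $C\omega$ of $v$. (This is trivial if $\omega$ exceeds a constant.) Moreover, if $\omega>\varphi$, some other own sample $x_k$ has $r_k=s/\omega^2$ and direction within $C\omega$ of $v$.

**Counting.** Fix $M$ and $v$. By (V1), the expected number of own samples with $r\le M^3s_*$ and direction within $C\omega$ of $v$ is at most $CM^{3d}\theta^{d+1}\omega^{d-1}$.

For each such sample and each dyadic range of $\omega>\varphi$, the expected number of candidates for $x_k$ is at most
$$CN(s/\omega^2)^d\omega^{d-1}\le CM^{3d}(\theta/\omega)^{d+1}.$$
The product is proportional to $\omega^{-2}$, so the dyadic sum converges. Including the case $\omega=\varphi$, the expected number of these single samples and pairs is at most $CM^{6d}\theta^{2d}$.

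Given such a sample or pair, Proposition 2 bounds the probability that $NV\gtrsim M$ by $2e^{-M/C}$. Hence
$$\mathbb P(\text{failure}\mid y)\lesssim\theta^D+\theta^{2d}\sum_{M\le\varphi_0/\theta}M^{6d}e^{-M/C}\,|\mathcal V_y(M\theta)|,\tag{A.6}$$
where $M$ runs over powers of two.

**Size of the net.** The directions in question lie within $C\varphi$ of the unit sphere of $T$. So we can always take $|\mathcal V_y(\varphi)|\lesssim\varphi^{1-d}$, and (A.6) gives the bound $C\theta^{d+1}$.

Now consider the section $(y,x)\mapsto Q(x-y)$ of the normal bundle over $\mathcal M_1\times\mathcal M_l$. At a zero, its derivative is $(\dot y,\dot x)\mapsto Q\dot x-\mathrm{II}(\dot y,x-y)$. General position says exactly that this map is onto $T^\perp$. By compactness, the set $\{(y,x):\|Q(x-y)\|\le C\varphi\}$ then has volume $\lesssim\varphi^{D-d}$.

For each $y$, take a maximal $\varphi$-separated set of such points $x$. Their directions form a valid net, and a packing argument gives $\mathbb E_y|\mathcal V_y(\varphi)|\lesssim\varphi^{D-2d}$. Averaging (A.6) over $y$ gives the bound $C\theta^D$. ∎

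### A.3 Proof of Theorem 2

We prove a more precise statement.

**Proposition 3.** *In either case of Theorem 2, there is a neighborhood $U$ of $y_0$ in $\mathcal M_1$ with the following property. For every $\gamma>0$, all large $N$ and all $y\in U$, there is a set $S(y)\subset\{x\in\mathcal M_1:r(x)\le s_*\}$ with $N\mu(S(y))\ge\theta^D/C_\gamma$. If one own sample is fixed in $S(y)$, then with probability at least $1-\gamma$ it is the unique nearest sample and $y$ is not resolvable. This holds with either $N-1$ or $N-2$ further own samples.*

Theorem 2 follows by taking $\gamma=1/2$ and summing over the $N$ disjoint events that specify the nearest sample.

**Common setup.** Let $n=Qn_0/\|Qn_0\|$. If $U$ and $\beta>0$ are small, then
$$-\langle n,u_x\rangle\asymp r(x)\qquad\text{for all }x\in\mathcal M_1\text{ with }\min_\pm\|u_x\pm u_0\|\le\beta.\tag{A.7}$$
Indeed, condition 1 of Definition 4 and compactness force such points $x$ to be close to $y$, where Taylor's formula applies.

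With probability $1-o(1)$, every point of $\mathcal M_2$ is within $C(\log N/N)^{1/d}$ of a sample, and we assume this. Every direction from $y$ to $\mathcal M_2$ is then within $h=C(\log N/N)^{1/d}$ of the direction of a foreign sample.

In both cases we suppose that, for some $\lambda$, an optimal $c$ is manifold preserving and has at least two nonzero entries. There is then an active index, and we derive a contradiction. Let $(a,g)$ be the dual solution of the full problem, and write $g=g_uu+G$ with $G\perp u$.

#### Case (a)

Here $\theta=N^{-1/(2d-1)}$, $s_*=\theta^3$ and $h=o(\theta)$. We choose $\epsilon$ small, then $\Lambda$ large, then $\epsilon'$ small, and finally $N$ large. Constants $C$ do not depend on these choices.

**The configuration.** Let $Z_y$ be the set of directions of the points of $\mathcal M_2\cap(y+T)$ near $x_0$. By condition 2 of Definition 4, it is a $(2d-D)$-dimensional submanifold of the unit sphere of $T$, varying smoothly with $y$. We may take it within $\beta/4$ of $u_0$. Put
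$$S(y)=\{x\in\mathcal M_1:r(x)\le(\epsilon\theta)^3,\ \operatorname{dist}(-u_x,Z_y)\le\epsilon'\theta\}.$$
Up to a factor depending on $\epsilon$ and $\epsilon'$, the quantity $N\mu(S(y))$ is at least $N\theta^{3d}\theta^{D-d-1}=\theta^D$.

Fix $x_1\in S(y)$, and let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $T\cap u^\perp$. We require two properties of the other own samples.

- **(i)** Each satisfies $\min_\pm\|u_x\pm u\|^2\ge8s/r(x)+\epsilon^2\theta^2$. In particular, $x_1$ is the unique nearest sample.
- **(ii)** For each $i$ and each sign, one of them has direction within $\epsilon\Lambda\theta$ of $u\pm\Lambda\theta e_i$.

A point that violates (i) and has $r(x)>\epsilon\theta$ has direction within $3\epsilon\theta$ of $\pm u$. Since $|\langle n,u\rangle|\lesssim s$, (A.7) gives $r(x)\lesssim\epsilon\theta$. So all violating points have $r(x)\lesssim\epsilon\theta$ and lie within $C\epsilon^2\theta^2$ of the line $y+\mathbb Ru$. By (V1), property (i) fails with probability at most $C\epsilon^{2d-1}$.

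By (V2), property (ii) fails with probability at most $C\exp(-(\epsilon\Lambda)^{2d-1}/C)$. Both probabilities can be made smaller than $\gamma/3$.

**The dual exceeds one along $u$.** Since $\lambda e=g$, the inner product of the first identity in (A.3) with $G$ reads
$$0=\|G\|^2/\lambda+\sum_jt_j\langle G,v_j\rangle.$$
So some active $j$ has $\langle G,v_j\rangle\le0$, and hence $1-a/r_j\le g_u\langle u,v_j\rangle$.

Put $\tau=\epsilon^2\theta^2/2$. By (A.3), $g_u>-1$. If $g_u\le1+\tau$, then $a\le3s$, and (i) gives
$$1-3s/r_j\le(1+\tau)(1-\tau-4s/r_j)\le1-4s/r_j,$$
which is false. Thus $g_u>1+\tau$.

Every sample satisfies $\langle g,u_x\rangle<1$. So every sample with $\langle u,u_x\rangle\ge0$ satisfies
$$\langle G,u_x-u\rangle\le\|u_x-u\|^2-\tau.\tag{A.8}$$

**Bounding $G$.** Apply (A.8) to the samples in (ii), and use $\|Qu\|\lesssim s$. This gives
$$\|PG\|\le C(\epsilon\|G\|+\Lambda\theta).$$

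Choose $u^*\in Z_y$ within $\epsilon'\theta$ of $u$. By condition 2, the map $x\mapsto Qu_x$ from $\mathcal M_2$ to $T^\perp$ is a submersion near $x_0$. So if $QG\ne0$, some $x\in\mathcal M_2$ has $Qu_x=\theta\,QG/\|QG\|$ and $\|u_x-u^*\|\le C\theta$. Applying (A.8) to a sample near this $x$ gives
$$\|QG\|\le C\|PG\|+2\epsilon'\|G\|+C\theta.$$
The two bounds together imply $\|G\|\le C\Lambda\theta$.

Finally, some foreign sample has direction within $2\epsilon'\theta$ of $u$. For it, (A.8) gives $\epsilon^2/2\le4\epsilon'^2+C\Lambda\epsilon'$. This is false for small $\epsilon'$. ∎

#### Case (b)

By taking $\eta_0$ and $N$ large, we make $\theta$ small. We have $h\le\theta$, and
$$\big(h^2\sqrt\theta/s_*\big)^d\asymp\frac{\log^2N}{N\theta^{(d+2)/2}}\le\frac{\log^2N}{N^{1/4}}\longrightarrow0.\tag{A.9}$$
The restriction for $d=1$ is used only for these two facts.

Since the ray crosses the hypersurface $\mathcal M_2$ transversally, we may also assume the following.

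> **(S)** Every unit vector within $\beta$ of $u_0$ is within $h$ of the direction of a foreign sample.

Put
$$S(y)=\{x\in\mathcal M_1:\epsilon s_*/2\le r(x)\le\epsilon s_*,\ \|u_x+u_0\|\le\beta/2\},$$
so that $N\mu(S(y))\gtrsim\epsilon^d\theta^{d+1}$. Fix $x_1\in S(y)$, and suppose that all other own samples have $r_j\ge s/\theta$. The constants below do not depend on $\epsilon$, and $N$ is large in terms of $\epsilon$.

**Step 1: $g$ is close to $u$.** By (S) and (A.3), every unit $v$ within $\beta$ of $u_0$ satisfies
$$|\langle g,v\rangle|\le1+s(1+\|g\|)/\delta+h\|g\|.$$
The supremum of the left side over these $v$ is $\gtrsim\|g\|$. So $\|g\|\lesssim1$ and $a\lesssim s$. It follows that $\langle g,v\rangle\le1+Ch$ for these $v$.

Each active $j$ has $\langle g,v_j\rangle\ge1-C\theta$, so $\|g\|\ge1-C\theta$. Write $\hat g=g/\|g\|$ and $e=t_0v_0$ with $t_0=\|e\|$. By (A.2), $\|v_0-\hat g\|\lesssim1/\eta$, so also $\langle g,v_0\rangle\ge1-C\theta$. Then (A.3) gives
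$$c_1sg_u\ge(1-C\theta)\Big(t_0+\sum_{j\text{ active}}t_j\Big)\ge(1-C\theta)|c_1|s,$$
and the middle term is positive.

If $c_1<0$, then $g_u<0$, and $f(x_1)=-s$ gives $a=s(g_u-1)<0$, which is impossible. Hence $c_1>0$, $g_u\ge1-C\theta$ and $a=s(1+g_u)\ge s$.

Now test $\langle g,v\rangle\le1+Ch$ with $v=u$ and, if $G\ne0$, with $v$ along $u+\sqrt\theta\,G/\|G\|$. This gives $\|g-u\|\lesssim\sqrt\theta$. So (S) applies to $\hat g$ and yields $\|g\|\le1+Ch^2$.

**Step 2: the coefficients are nonnegative.** For active $j$,
$$\|g\|\,\|v_j-\hat g\|^2=2\big(\|g\|-1+\operatorname{sgn}(c_j)\,a/r_j\big).\tag{A.10}$$
The right side is at most $C\theta$. So $\|v_j-u\|\lesssim\sqrt\theta$, and (A.7) gives $r_j\lesssim\sqrt\theta$.

By (A.9), $\|g\|-1\le Ch^2<s/r_j\le a/r_j$. The left side of (A.10) is nonnegative, so $c_j>0$. Moreover,
$$\|u_{x_j}-\hat g\|^2\lesssim s/r_j.\tag{A.11}$$

**Step 3: $g$ tilts away from $\mathcal M_1$.** By Step 2 and (A.7), $\langle n,e\rangle\ge0$. Also, $b$ is close to $-\langle u_0,y_0\rangle$. Since the crossing is outward, $b\langle y,n\rangle\gtrsim1$ when $U$ and $\beta$ are small. So (A.2) gives $\langle n,g\rangle\gtrsim1/\eta$.

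Together with (A.7), this gives $\langle n,\hat g-u_{x_j}\rangle\gtrsim1/\eta+r_j$. By (A.11), every active $j$ satisfies
$$(1/\eta+r_j)^2\lesssim s/r_j.\tag{A.12}$$

Let $k$ be the active index with the least $r_k$. By (A.11) and (A.12), the vector $v_0$ and all active $v_j$ lie within $C\sqrt{s/r_k}$ of $\hat g$. So does $u$, which is the direction of a positive combination of them. Therefore, for a constant $C_2$, the sample $x_k$ belongs to
$$\Omega=\{x:r(x)\le A,\ \|u_x-u\|^2\le C_2s/r(x)\},\qquad A=C_2\min\{s\eta^2,s^{1/3}\}.$$
This set does not depend on $\lambda$.

**Step 4: $\Omega$ is usually empty.** If $1/\eta\ge\theta/2$, then $s\eta^2\le4\epsilon s_*/\theta^2$. Otherwise $s_*\asymp\theta^3$, and $s^{1/3}\lesssim\epsilon^{1/3}s_*/\theta^2$. In both cases $A\lesssim\epsilon^{1/3}s_*/\theta^2$. By (V1),
$$N\mu(\Omega)\lesssim NA(sA)^{(d-1)/2}\lesssim\epsilon^{1/3}Ns_*^d\theta^{-d-1}=\epsilon^{1/3}.$$
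Also $N\mu\{r<s/\theta\}\lesssim\epsilon^d\theta$. With probability at least $1-C\epsilon^{1/3}$, no other own sample lies in either set, and we have a contradiction. Taking $\epsilon$ small in terms of $\gamma$ completes the proof. ∎

### A.4 Proof of Corollary 1

The first statement is a union bound applied to Theorem 1, whose proof does not use the number of foreign samples.

For the second, let $Z$ count the ordered pairs of own samples with $x_i\in U$ and $x_j\in S(x_i)$. By Proposition 3, $\mathbb EZ\ge N\theta^D/C_\gamma\to\infty$.

Disjoint pairs are independent, and every counted pair has length at most $s_*$. Hence
$$\operatorname{Var}Z\lesssim(1+Ns_*^d)\,\mathbb EZ\lesssim\mathbb EZ.$$

Let $Z'$ count those pairs for which $x_i$ is resolvable. Proposition 3 gives $\mathbb EZ'\le\gamma\,\mathbb EZ$. If every sample is resolvable, then $Z'=Z$. This event has probability at most
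$$\mathbb P(Z<\mathbb EZ/2)+\mathbb P(Z'\ge\mathbb EZ/2)\le o(1)+2\gamma.$$
Since $\gamma$ is arbitrary, the claim follows. ∎

### A.5 Proof of Theorem 3

Fix a small constant $\varphi\le\varphi_0$, and put $\eta_0=1/\varphi$. The condition $s\le\varphi^4$ fails with probability at most $e^{-N/C}$. By Proposition 2, the condition on $V$ in Proposition 1 fails with probability at most $2Ne^{-N/C}$.

When both conditions hold, every point at distance $r\ge\delta$ from $y$ satisfies
$$|f(x)|\le\tfrac12+C\varphi^4+(1+C\varphi^2)r<\tfrac12+r+r^2\le w(r),$$
provided $\varphi$ is small in terms of $\delta$. By Proposition 1, the rule succeeds. ∎

## B Review of Related Guarantees

**Dual certificates.** Testing the dual solution of a reduced problem against foreign samples is the method of [3, 4], adapted to (WMC) in [1]. The guarantees in [1] are deterministic sufficient conditions based on the $d+1$ nearest own samples. They assert that the solution is nonzero, and give neither failure probabilities nor a converse. We do not use them. The rule (2.1) gives a stronger conclusion directly, but we do not claim that it meets their conditions.

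**Affine constraints.** The role of the affine constraint for affine *subspaces* is studied in [6, 7]. In particular, [7] finds that its effect is negligible in high ambient dimension. Those results do not involve distance weights or curvature.

**Distance-weighted programs.** For squared distances and simplex constraints, [8, 9] identify the support through empty balls and Delaunay simplices. The empty ellipsoid of Remark 1 is the analogue for linear weights, and its ability to become unbounded is the source of Theorem 2. Distance-weighted $\ell_1$ programs and their duals also appear in numerical differentiation [10].

**Other graph constructions.** Neighborhood graphs cluster well-separated manifolds [14], and graphs with angle constraints can handle intersections [15]. Our lower bounds therefore concern the self-expressive model, and say nothing about the statistical difficulty of the clustering problem.
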